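\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{The cost of side information in fidelity-based continuity bounds for
conditional entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In trace distance, the optimal uniform continuity bound for the entropy of a
$d$-valued variable is the same with no side information, with classical side
information, and with quantum side information. This note shows that fidelity
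separates the three cases. At fixed purified distance $\delta\in(0,1)$ and as
$d\to\infty$, the optimal bounds are $\delta\ln d$,
$\delta\ln d+\kappa(\delta)$, and $\delta\ln d+2\kappa(\delta)$, up to
vanishing terms, for an explicit $\kappa(\delta)>0$. Here the side information
may have any finite dimension. For every $d\geq2$ and $0<\delta<\sqrt{1-1/d}$,
I also determine the optimal bound for classical conditioning exactly, as a
maximum over two distributions on three points, and I prove that no
finite-dimensional pair saturates the optimal bound for quantum conditioning.
One application is a fidelity-based bound for entanglement of formation, which
is optimal when one local dimension is at least twice the other.
\end{abstract}

Building on the classical result of Alhejji and Smith \cite{AS20}, Wilde
\cite{W20} proved that classical--quantum states with $d_B=d$ and trace
distance $T(\rho,\sigma):=\frac12\Vert\rho-\sigma\Vert_1\leq\varepsilon\leq
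1-1/d$ satisfy
\begin{equation}
\left\vert H(B|X)_\rho-H(B|X)_\sigma\right\vert\leq
g(\varepsilon):=\varepsilon\ln(d-1)+h(\varepsilon).\label{eq:wilde}
\end{equation}
Here $h$ is the binary entropy; throughout this note, logarithms are natural
and systems are finite-dimensional. The function $g$ is already the optimal
bound for unconditional entropy \cite{Z07,A07}. Berta \emph{et al.}
\cite{BCKLZ26} have since answered both questions left open in \cite{W20}: the
same bound holds for a classical variable conditioned on a quantum system, and
it holds for the fully quantum $H(A|B)$ with $d=d_A^2$. So in trace distance,
side information costs nothing.

The application of \eqref{eq:wilde} to entanglement of formation in
\cite{W20} goes through Uhlmann's theorem. What it controls is therefore the
fidelity $F$, or equivalently the purified distance $P$,
\begin{equation}
F(\rho,\sigma):=\Vert\sqrt\rho\sqrt\sigma\Vert_1,\qquad
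P(\rho,\sigma):=\sqrt{1-F(\rho,\sigma)^2}\geq T(\rho,\sigma),
\end{equation}
and the last inequality is used to return to \eqref{eq:wilde}. This suggests a
question: \emph{is side information still free when closeness is measured by
fidelity, and if not, what does it cost?}

Several fidelity-based bounds are known, motivated largely by quantum key
distribution. Sekatski \emph{et al.} \cite{SBVTRS21} showed that entropy is
Lipschitz in the angle $\arccos F$, with constant $2\ln d$ for $d\geq5$. Liu
\emph{et al.} \cite{LKAT22} obtained the same constant with classical
conditioning and gave evidence that it can be lowered. Tan and Tan \cite{TT26}
recently treated quantum conditioning, with constant
$2\ln(\sqrt d+\sqrt{d-1})$, where $d=d_A^2$ for fully quantum states. Bounds
in purified distance are also named as a direction for further work in
\cite{BCKLZ26}. As far as I know, the optimal bounds have not been determined
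or compared.

Let $Y$ be a classical system with $d\geq2$ values, let $\pi$ denote the
maximally mixed state of dimension $d$, and define
\begin{equation}
\Delta(\rho,\sigma):=H(Y|E)_\rho-H(Y|E)_\sigma,\qquad
\omega_d^{(j)}(\delta):=\sup_{P(\rho_{YE},\sigma_{YE})\leq\delta}
\Delta(\rho,\sigma).\label{eq:omega}
\end{equation}
The system $E$ is trivial for $j=0$, classical for $j=1$, and quantum for
$j=2$. In the last two cases the supremum includes all finite dimensions of
$E$. For $\delta\geq\sqrt{1-1/d}$, a uniform and a deterministic distribution
show that all three quantities equal $\ln d$. Set $t_\pm:=(1\pm\delta)/2$ and
\begin{equation}
\kappa(\delta,x):=h(t_-x)-h(t_+x)+\delta h(x),\qquad
\kappa(\delta):=\max_{x\in[0,1]}\kappa(\delta,x).
\end{equation}
The first result says that for large $d$, classical side information has a
positive cost, and quantum side information costs twice as much:

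\begin{proposition}
\label{prop:main}For every fixed $\delta\in(0,1)$ and $j\in\{0,1,2\}$,
\begin{equation}
\lim_{d\to\infty}\left[\omega_d^{(j)}(\delta)-\delta\ln d\right]
=j\,\kappa(\delta).
\end{equation}
Furthermore, $0<2\kappa(\delta)<h(\delta)$.
\end{proposition}

In this regime the Lipschitz bounds above have too large a leading
coefficient, and the trace-distance bounds give the constant $h(\delta)$. For
comparison, $\kappa(1/2)\approx0.078$ and $h(1/2)\approx0.693$.

Two known facts will be used repeatedly. The first is Winter's bound
\cite[Lemma~2]{Winter16}: for states classical on $Y$ at trace distance $T$,
\begin{equation}
|\Delta(\rho,\sigma)|\leq T\ln d+(1+T)\,h\!\left(\tfrac{T}{1+T}\right).
\label{eq:winter}
\end{equation}
With $d=2$, it shows that the Holevo information of a binary ensemble is
continuous in the two states, uniformly in their dimension and in the prior.

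The second is a standard duality (see, e.g., \cite{R18}). Call a unit vector
on $YEC$, where $C=Y'R$, \emph{coherent} if it has the form
$|\phi\rangle=\sum_y|y\rangle_Y|y\rangle_{Y'}|\phi_y\rangle_{ER}$. Its
marginal $\phi_{YE}$ is classical on $Y$. Uhlmann's theorem, applied for each
$y$, shows that any two states classical on $Y$ have coherent purifications
whose inner product is their fidelity. Measure $Y$ in the Fourier basis, call
the outcome $Z$, and denote the resulting state on $ZC$ by $\hat\phi_{ZC}$.
Each outcome has probability $1/d$ and leaves $EC$ in a pure state with
marginal $\phi_E$. Writing $\sim$ for equality of nonzero spectra, we thus have
\begin{equation}
\hat\phi_{ZC}\sim\pi\otimes\phi_E,\qquad
\hat\phi_C=\phi_C\sim\phi_{YE},\qquad
H(Z|C)_{\hat\phi}=\ln d-H(Y|E)_\phi.\label{eq:dual}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The idea is that $E$ and the purifying system $C$ each contribute a difference
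of two Holevo informations. Each contribution is at most $\kappa(\delta)$, and
that of $C$ disappears when $E$ is classical.

We begin by bounding such differences. For states $a,b$ and real $r$, let
$a_r:=(1-r)a+rb$. For $t\in(0,1)$, let $\chi_t:=H(a_t)-(1-t)H(a)-tH(b)$, and
define
\begin{equation}
K(a,b):=\chi_{t_-}-\chi_{t_+}=H(a_{t_-})-H(a_{t_+})+\delta\left[H(b)-H(a)\right].
\end{equation}
Note that $K(b,a)=-K(a,b)$. Let $n(r)\geq0$ be the trace of the negative part
of $a_r$; it vanishes for $r\in[0,1]$. Frenkel's formula \cite{F23} for the
relative entropy of two states reads
\begin{equation}
D(a\Vert b)=\int_{-\infty}^{\infty}\frac{n(r)}{|r|(r-1)^2}\,dr.
\end{equation}
Applying it to $a_i$ and $a_t$, for $i\in\{0,1\}$, and changing variables gives
\begin{equation}
D(a_i\Vert a_t)=\int_{-\infty}^{\infty}\frac{(t-i)^2\,n(r)}{|r-i|(r-t)^2}\,dr.
\end{equation}
We have $\chi_t=(1-t)D(a_0\Vert a_t)+tD(a_1\Vert a_t)$, and
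$t|r-1|+(1-t)|r|=|r-t|$ for $r\notin[0,1]$. It follows that
\begin{equation}
K(a,b)=\int_{\mathbb{R}\setminus[0,1]}w(r)\,n(r)\,dr,\qquad
w(r):=\frac{t_+t_-}{r(r-1)}\left(\frac1{|r-t_-|}-\frac1{|r-t_+|}\right).
\label{eq:Kint}
\end{equation}
The weight $w$ is positive for $r<0$ and negative for $r>1$. Let $x=T(a,b)$.
Since $a_r=a+r(b-a)$, we have $n(r)\leq|r|x$ for $r<0$, and
$n(r)\geq\max\{rx-1,0\}$ for $r>1$. Both are equalities for the two outputs of
a Z-channel,
\begin{equation}
a=\diag(1,0),\qquad b=\diag(1-x,x),\label{eq:Z}
\end{equation}
for which $K(a,b)=\kappa(\delta,x)$. Therefore all states $a,b$ satisfy
\begin{equation}
|K(a,b)|\leq\kappa(\delta,T(a,b))\leq\kappa(\delta).\label{eq:Kbound}
\end{equation}

The last claim of the proposition follows quickly. We have $\kappa(\delta)>0$
because $\kappa(\delta,1)=0$ and $\partial_x\kappa(\delta,x)\to-\infty$ as
$x\to1$. Keeping only $r<0$ in \eqref{eq:Kint} gives
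$\kappa(\delta)\leq\int_{-\infty}^0|r|w(r)\,dr=t_+\ln t_+-t_-\ln t_-$, so that
\begin{equation}
2\kappa(\delta)-h(\delta)\leq(1+\delta)\ln(1+\delta)+\delta\ln(\delta/4)<0.
\end{equation}
Indeed, the middle expression is strictly convex and vanishes at $\delta=0,1$.

Next we relate $\Delta$ to $K$. We apply the Alicki--Fannes--Winter
decomposition \cite{AF04,Winter16} to purifications, as Shirokov does in
\cite{Sh18}, but we keep the remainder terms. Let $|\xi\rangle,|\zeta\rangle$
be coherent unit vectors with $\operatorname{Re}\langle\xi|\zeta\rangle=0$, and
set
\begin{equation}
|\psi\rangle=\sqrt{t_+}\,|\xi\rangle+\sqrt{t_-}\,|\zeta\rangle,\qquad
|\phi\rangle=\sqrt{t_-}\,|\xi\rangle+\sqrt{t_+}\,|\zeta\rangle.\label{eq:plane}
\end{equation}
These are coherent unit vectors with
$\operatorname{Re}\langle\psi|\phi\rangle=\sqrt{1-\delta^2}$, and the four
projections satisfy $\phi+\delta\xi=\psi+\delta\zeta$. Define
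\begin{equation}
I(a,b):=(1+\delta)H\!\left(\frac{a+\delta b}{1+\delta}\right)-H(a)-\delta H(b),
\end{equation}
which is $1+\delta$ times a binary Holevo information and so lies in
$[0,2\ln2]$. For $S\in\{E,C\}$, let
\begin{equation}
J_S:=I(\phi_S,\xi_S)-I(\psi_S,\zeta_S)
=H(\psi_S)-H(\phi_S)+\delta\left[H(\zeta_S)-H(\xi_S)\right].\label{eq:J}
\end{equation}
Because $H(Y|E)=H(C)-H(E)$ for each of the four pure states, we find that
\begin{equation}
\Delta(\phi,\psi)=\delta G+J_E-J_C\leq\delta G+4\ln2,\label{eq:exact}
\end{equation}
where $G:=\Delta(\zeta,\xi)\leq\ln d$.

Suppose now that $d\to\infty$ and $G\geq\ln d-O(1)$. Then \eqref{eq:winter}
forces $T(\xi_{YE},\zeta_{YE})\to1$. By \eqref{eq:dual} it also forces
$T(\hat\xi_{ZC},\hat\zeta_{ZC})\to1$, and hence $T(\xi_{YC},\zeta_{YC})\to1$ by
data processing. By Uhlmann's theorem,
\begin{equation}
\big\Vert\Tr_{YC}|\xi\rangle\langle\zeta|\big\Vert_1=F(\xi_{YC},\zeta_{YC})\to0,
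\qquad
\big\Vert\Tr_{YE}|\xi\rangle\langle\zeta|\big\Vert_1=F(\xi_{YE},\zeta_{YE})\to0.
\end{equation}
So for both $S=E$ and $S=C$, the states $\psi_S$ and $\phi_S$ are within trace
distance $o(1)$ of $t_+\xi_S+t_-\zeta_S$ and $t_-\xi_S+t_+\zeta_S$,
respectively. Substituting these mixtures in \eqref{eq:J} turns $J_S$ into
$K(\xi_S,\zeta_S)$, and it changes each $I$ term by $o(1)$, whatever the
dimension of $S$. Thus
\begin{equation}
\Delta(\phi,\psi)=\delta G+K(\xi_E,\zeta_E)-K(\xi_C,\zeta_C)+o(1),
\label{eq:asym}
\end{equation}
with an error term that is uniform in $\delta$.

For the upper bounds, take a sequence of pairs feasible in \eqref{eq:omega},
with $d\to\infty$. We may assume that $\Delta(\rho,\sigma)\geq\delta\ln d$. Put
$\delta':=P(\rho,\sigma)\in(0,\delta]$, and choose coherent purifications
$\phi$ of $\rho$ and $\psi$ of $\sigma$ with inner product $F(\rho,\sigma)$.
They have the form \eqref{eq:plane}, with $\delta'$ in place of $\delta$, for
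orthonormal vectors $|\xi\rangle,|\zeta\rangle$ in their span. Now
\eqref{eq:exact} gives $\delta\ln d\leq\delta'G+4\ln2$, which implies both
$\delta'\to\delta$ and $G\geq\ln d-O(1)$. Since $\kappa$ is continuous,
\eqref{eq:asym} and \eqref{eq:Kbound} give the upper bound for $j=2$.

If $E$ is classical, choose the purifications of the form
$\sum_{y,e}\sqrt{p(y,e)}\,|y,e\rangle_{YE}|y,e\rangle_C$. Every vector in
their span is invariant under exchanging $YE$ with $C$, so that
$T(\xi_C,\zeta_C)=T(\xi_{YE},\zeta_{YE})\to1$. Since $\kappa(\delta,1)=0$, the
first inequality in \eqref{eq:Kbound} gives $K(\xi_C,\zeta_C)\to0$. This proves
the upper bound for $j=1$. If $E$ is trivial, then also $K(\xi_E,\zeta_E)=0$,
which proves it for $j=0$.

For the lower bounds, take $a,b$ as in \eqref{eq:Z} with
$K(a,b)=\kappa(\delta)$. Let $\pi'$ be uniform on $\{2,\ldots,d\}$, and set
\begin{equation}
\rho_{YE}=t_-|1\rangle\langle1|\otimes a+t_+\pi'\otimes b,\qquad
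\sigma_{YE}=t_+|1\rangle\langle1|\otimes a+t_-\pi'\otimes b.
\end{equation}
Then $P(\rho,\sigma)=\delta$ and $\Delta=\delta\ln(d-1)+\kappa(\delta)$.
Discarding $E$ leaves $\Delta=\delta\ln(d-1)$. This settles $j=1$ and $j=0$.

For $j=2$ we place a Z-channel in both $E$ and $C$. The two marginals of a pure
state have the same nonzero spectrum, and we get around this constraint by
embezzlement. Let $m_n$ be the state proportional to
$\diag(1,1/2,\ldots,1/n)$. Van Dam and Hayden \cite{vDH03} showed that for
every fixed state $\nu$, the decreasingly ordered spectra of $\nu\otimes m_n$
and $m_n$, padded with zeros, have $\ell_1$ distance tending to zero as
$n\to\infty$. Given fixed states $\nu$ and $\nu'$, use the spectrum of $m_n$ as
squared Schmidt coefficients in the ordered eigenbases of $\nu\otimes m_n$ and
$\nu'\otimes m_n$. For large $n$, this gives a pure state whose marginals are
arbitrarily close to $\nu\otimes m_n$ and $\nu'\otimes m_n$.

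Let $E=E_1E_2$, where $E_1=\mathbb{C}^d$ and
$E_2\simeq R\simeq\mathbb{C}^2\otimes\mathbb{C}^n$. Taking $n$ large, depending
on $d$, we obtain unit vectors $|\xi'\rangle_{E_2R}$ and $|\zeta'\rangle_{ER}$
such that, within trace distance $1/d$,
\begin{equation}
\xi'_{E_2}\approx a\otimes m_n,\quad
\xi'_R\approx b\otimes m_n,\quad
\zeta'_E\approx\pi\otimes b\otimes m_n,\quad
\zeta'_R\approx a\otimes m_n.
\end{equation}
Define
\begin{equation}
|\xi\rangle=\frac1{\sqrt d}\sum_y|y,y,y\rangle_{YY'E_1}|\xi'\rangle,\qquad
|\zeta\rangle=\frac1{\sqrt d}\sum_y|y,y\rangle_{YY'}|\zeta'\rangle,
\end{equation}
with the phase of $|\zeta'\rangle$ chosen so that
$\operatorname{Re}\langle\xi|\zeta\rangle=0$. Then $G=\ln d$. Within trace
distance $1/d$, the pair $(\xi_E,\zeta_E)$ is $(a,b)$ and the pair
$(\xi_C,\zeta_C)$ is $(b,a)$, each tensored with the common state
$\pi\otimes m_n$. A common tensor factor does not affect $K$, and so
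$K(\xi_E,\zeta_E)\to\kappa(\delta)$ and $K(\xi_C,\zeta_C)\to-\kappa(\delta)$.
By \eqref{eq:asym}, the feasible pair $(\phi_{YE},\psi_{YE})$ has
$\Delta=\delta\ln d+2\kappa(\delta)+o(1)$.
\end{proof}

\bigskip

The remaining results concern a fixed dimension. They rest on the following
property of saturating pairs:

\begin{lemma}
\label{lem:supp}Let $0<\delta<\sqrt{1-1/d}$ and $j\in\{1,2\}$. If
$(\rho,\sigma)$ attains the supremum in \eqref{eq:omega}, then the support of
each state intersects the kernel of the other only in $0$, and
\begin{equation}
\rk\sigma_{YE}=\rk\rho_{YE}=d\,\rk\rho_E.\label{eq:ranks}
\end{equation}
\end{lemma}

\begin{proof}
Write $M:=\omega_d^{(j)}(\delta)$ and $f:=\sqrt{1-\delta^2}>1/\sqrt d$. First,
$M<\ln d$. Otherwise $\rho=\pi\otimes\rho_E$, while some measurement of $E$
guesses $Y$ with certainty in $\sigma$. The same guess succeeds with
probability $1/d$ in $\rho$, and data processing gives
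$F(\rho,\sigma)\leq1/\sqrt d$, a contradiction. Observe also that if two pairs
are mixed, and the choice of pair is recorded in a classical flag added to
$E$, then both $F$ and $\Delta$ are averaged.

Suppose that a unit vector $|v\rangle$ lies in $\supp\rho\cap\ker\sigma$. By
the block structure, we can choose it to have a definite value of every
classical system. Let $Q:=\sqrt\rho\,\sigma\sqrt\rho$ and
$|w\rangle:=\sqrt\rho\,|v\rangle$. The vector $\rho^{-1/2}|v\rangle$ lies in
$\ker Q$ and has inner product one with $|w\rangle$, so that
$Q+|w\rangle\langle w|$ has larger rank than $Q$. For $\eta\in(0,1]$, the
operator $Q+\eta|w\rangle\langle w|$ dominates both $Q$ and
$\eta(Q+|w\rangle\langle w|)$. Monotonicity of ordered eigenvalues then gives a
constant $c>0$ such that
\begin{equation}
\Tr\sqrt{Q+\eta|w\rangle\langle w|}\geq\Tr\sqrt Q+c\sqrt\eta.
\end{equation}
Replacing $\sigma$ by $(\sigma+\eta|v\rangle\langle v|)/(1+\eta)$ thus yields
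$F\geq f+c\sqrt\eta-O(\eta)$ and, by \eqref{eq:winter},
$\Delta\geq M-O(\eta\ln(1/\eta))$. Now mix in a pair having $\Delta=\ln d$,
with weight $c\sqrt\eta/2$. For small $\eta$, the result has $F\geq f$ and
$\Delta>M$, which is impossible. The same argument applies to
$\supp\sigma\cap\ker\rho$. In particular, the two ranks are equal.

Finally, the support of $\rho$ is contained in that of $\tau:=\pi\otimes\rho_E$.
If the inclusion is strict, then $\rho':=(1-\eta)\rho+\eta\tau$ has an
eigenvalue in $(0,\eta]$, and
\begin{equation}
H(\rho')\geq(1-\eta)H(\rho)-\eta\Tr[\tau\ln\rho']
\geq(1-\eta)H(\rho)+c'\eta\ln(1/\eta),
\end{equation}
where $c'$ is the least nonzero eigenvalue of $\tau$. Also $\rho'_E=\rho_E$ and
$F(\rho',\sigma)\geq f-\eta$. Mixing in a pair of identical states with weight
$\eta/(1-f)$ restores $F\geq f$ and lowers $\Delta$ by only $O(\eta)$. For
small $\eta$ we again obtain $\Delta>M$.
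\end{proof}

\bigskip

We can now give the exact counterpart of \eqref{eq:wilde}. To a probability
vector $p=(p_0,p_1,p_2)$, associate the state
\begin{equation}
\tau^p_{XB}:=|0\rangle\langle0|_X\otimes
\diag\!\left(p_0,\frac{p_1}{d-1},\ldots,\frac{p_1}{d-1}\right)
+p_2\,|1\rangle\langle1|_X\otimes\pi.
\end{equation}
Then $F(\tau^p,\tau^q)=\sum_i\sqrt{p_iq_i}$, and $H(B|X)_{\tau^p}$ equals
\begin{equation}
S_d(p):=(p_0+p_1)\,g\!\left(\frac{p_1}{p_0+p_1}\right)+p_2\ln d,
\end{equation}
where the first term is zero if $p_0+p_1=0$.

\begin{proposition}
\label{prop:cq}Let $\rho_{XB}$ and $\sigma_{XB}$ be classical--quantum states
with $d_B=d\geq2$ and $P(\rho,\sigma)\leq\delta$, where
$0<\delta<\sqrt{1-1/d}$. Then
$|H(B|X)_\rho-H(B|X)_\sigma|\leq\omega_d^{(1)}(\delta)$, and
\begin{equation}
\omega_d^{(1)}(\delta)=\max\left\{S_d(q)-S_d(p):
\sum_{i=0}^2\sqrt{p_iq_i}\geq\sqrt{1-\delta^2}\right\}.\label{eq:three}
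\end{equation}
In particular, for all such $d$ and $\delta$ the bound is saturated with a
binary $X$. If $\delta\leq1-1/d$, then $\omega_d^{(1)}(\delta)<g(\delta)$.
\end{proposition}

\begin{proof}
Suppose that $\sigma$ has the smaller conditional entropy. Apply the
conditional dephasing channel of \cite{W20}, which for each $x$ dephases $B$ in
an eigenbasis of $\sigma_B^x$. It fixes $\sigma$, and it decreases neither
$H(B|X)_\rho$ nor the fidelity. This proves the first claim.

To evaluate $\omega_d^{(1)}$, consider joint distributions $r(x,y)$ and
$s(x,y)$, with $\Delta=H(Y|X)_r-H(Y|X)_s$. The vector
$(\sum r,\sum s,F,\Delta)\in\mathbb{R}^4$ is a sum of one term for each $x$,
and this term scales linearly when $r(x,\cdot)$ and $s(x,\cdot)$ are multiplied
by a common factor. By Carath\'eodory's theorem for cones, four letters $x$
suffice, and so a maximizer exists. By Lemma~\ref{lem:supp}, all entries of $r$
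and $s$ are positive once unused letters $x$ are deleted.

We now use Lagrange multipliers, in the spirit of \cite{RW15}. Put
$u(x,y):=\frac12\ln[r(x,y)/s(x,y)]$. The maximum is positive, so that $r\neq s$
and $u$ is not constant. The gradients of $F$, $\sum r$, and $\sum s$ are
therefore linearly independent. Hence
$\mathcal{L}:=\Delta+2\mu F-\alpha\sum r-\beta\sum s$ is stationary for some
$\mu\geq0$ and real $\alpha,\beta$, which means that
\begin{equation}
\ln r(y|x)=\mu e^{-u(x,y)}-\alpha,\qquad
\ln s(y|x)=\beta-\mu e^{u(x,y)}.\label{eq:KKT}
\end{equation}
We have $\mu>0$, since otherwise all conditional distributions are uniform and
$\Delta=0$. Subtracting the two equations shows that $\varphi(u(x,y))$ does not
depend on $y$, where
\begin{equation}
\varphi(u):=\mu\cosh u-u.
\end{equation}
This function is strictly convex, so that $u(x,\cdot)$ takes at most two
values. Call $x$ \emph{flat} if it takes only one. Both conditional
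distributions are then uniform, and by \eqref{eq:KKT} the value of $u$ is the
same for all flat letters.

Suppose that $x$ is not flat, with values $u_0<u_1$, so that
$\varphi'(u_0)<0<\varphi'(u_1)$. We claim that $u_0$ occurs for only one $y$.
If it occurs for $y\neq y'$, multiply $s(x,y)$ and $s(x,y')$ by
$1\pm\gamma$, and multiply $r(x,y)$ and $r(x,y')$ by $1\pm\gamma'$. These
variations are tangent to all three constraints. To second order, they change
$\mathcal{L}$ by
\begin{equation}
\sqrt{r(x,y)s(x,y)}\left[e^{-u_0}\gamma^2-e^{u_0}\gamma'^2
-\frac\mu2(\gamma-\gamma')^2\right].
\end{equation}
The quadratic form in brackets has determinant
$\mu\sinh u_0-1=\varphi'(u_0)<0$. It therefore takes positive values, contrary
to the second-order necessary condition for a maximum.

Next we show that all letters that are not flat have the same $(u_0,u_1)$. For
$\lambda>\min\varphi$, let $u_0(\lambda)<u_1(\lambda)$ be the solutions of
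$\varphi(u)=\lambda$, and define
\begin{align}
U(\lambda)&:=\exp(-\mu e^{u_0})+(d-1)\exp(-\mu e^{u_1}),\\
W(\lambda)&:=\exp(\mu e^{-u_0})+(d-1)\exp(\mu e^{-u_1}).
\end{align}
By \eqref{eq:KKT} and normalization, each such letter has $U=e^{-\beta}$ and
$W=e^\alpha$. It thus suffices to prove that $\lambda\mapsto(U,W)$ is
injective. Write $z_i:=\mu\sinh u_i$ and $c_i:=\mu\cosh u_i$, so that
$z_0<1<z_1$ and $u_i'=1/(z_i-1)$. Differentiating and using $c_i-u_i=\lambda$
gives
\begin{equation}
U'=\mu e^{-\lambda}N,\qquad W'=\mu e^{\lambda}N,\qquad
N:=\frac{e^{-z_0}}{1-z_0}-(d-1)\frac{e^{-z_1}}{z_1-1}.
\end{equation}
The sign of $N$ is that of $\Lambda-\ln(d-1)$, where
\begin{equation}
\Lambda:=z_1-z_0+\ln\frac{z_1-1}{1-z_0},\qquad
\Lambda'=\frac{z_1c_1}{(z_1-1)^2}-\frac{z_0c_0}{(1-z_0)^2}.
\end{equation}
If $z_0\leq0$, then clearly $\Lambda'>0$. If $z_0>0$, then the identity
$\lambda-\min\varphi=\int_1^{z_i}(z-1)(z^2+\mu^2)^{-1/2}\,dz$ for $i=0,1$
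implies that
\begin{equation}
\frac{(z_1-1)^2}{2c_1}\leq\lambda-\min\varphi\leq\frac{(1-z_0)^2}{2c_0}.
\end{equation}
Together with $z_1>z_0$, this again gives $\Lambda'>0$. Hence $N$ has at most
one zero, at which it passes from negative to positive. Suppose that $(U,W)$
takes the same value at $\lambda_1<\lambda_2$. Then the integrals of
$e^{-\lambda}N$ and $e^\lambda N$ over $[\lambda_1,\lambda_2]$ both vanish. So
$N$ has a zero $\lambda_*$ in this interval, and
\begin{equation}
\int_{\lambda_1}^{\lambda_2}\sinh(\lambda-\lambda_*)\,N(\lambda)\,d\lambda=0.
\end{equation}
This is impossible, because the integrand is positive for
$\lambda\neq\lambda_*$.

After relabeling $y$ separately for each $x$, we can therefore merge all flat
letters into one, and all other letters into one, without changing $F$ or
$\Delta$. The result is a pair $(\tau^q,\tau^p)$, which proves
\eqref{eq:three}. For later use, note that $u_0<u_1$ and \eqref{eq:KKT} imply
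\begin{equation}
p_1\leq(d-1)p_0,\qquad q_1\leq(d-1)q_0.\label{eq:region}
\end{equation}

Finally, the inequality $T\leq P$ is the Cauchy--Schwarz inequality for
$\frac12\sum|\sqrt r-\sqrt s|(\sqrt r+\sqrt s)$, with equality only if $|u|$ is
constant. Since $\Delta>0$, some letter is not flat, and it has $u_1\neq-u_0$
because $\varphi(-u)-\varphi(u)=2u$. So the maximizer has $T<\delta$. For
$\delta\leq1-1/d$, \eqref{eq:wilde} now gives $\Delta\leq g(T)<g(\delta)$.
\end{proof}

\bigskip

Recall that the entanglement of formation $E_F(\rho_{AB})$ is the minimum of
$\sum_xr(x)H(\phi_A^x)$ over all decompositions
$\rho_{AB}=\sum_xr(x)\phi^x_{AB}$ into pure states \cite{BDSW96}. The argument
of Nielsen and Winter \cite{N00,Winter16} transfers
Proposition~\ref{prop:cq} to $E_F$ without loss:

\begin{corollary}
Let $2\leq d=d_A\leq d_B$ and $P(\rho_{AB},\sigma_{AB})\leq\delta$, where
$0<\delta<\sqrt{1-1/d}$. Then
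\begin{equation}
|E_F(\rho_{AB})-E_F(\sigma_{AB})|\leq\omega_d^{(1)}(\delta).\label{eq:EF}
\end{equation}
If $d_B\geq2d$, then some pair saturates this bound for each such $\delta$.
\end{corollary}

\begin{proof}
Suppose that $E_F(\sigma)\leq E_F(\rho)$. Purify an optimal decomposition of
$\sigma$ as $\sum_x\sqrt{s(x)}\,|\psi^x\rangle_{AB}|x\rangle_X$, with $X$ large
enough, and purify $\rho$ with inner product $F(\rho,\sigma)$. Measuring $X$
and discarding $B$ gives two classical--quantum states at purified distance at
most $\delta$. Their conditional entropies are $E_F(\sigma)$ and at least
$E_F(\rho)$, respectively, and so Proposition~\ref{prop:cq} gives
\eqref{eq:EF}.

If $d_B\geq2d$, choose orthonormal vectors $|x,y\rangle_B$ for $x\in\{0,1\}$
and $y\in\{1,\ldots,d\}$. Map a distribution $r(x,y)$ to the state
$\sum_x|r_x\rangle\langle r_x|$, where
$|r_x\rangle:=\sum_y\sqrt{r(x,y)}\,|y\rangle_A|x,y\rangle_B$. This map
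preserves fidelity. The image has $E_F\leq H(Y|X)_r$ by definition. The reverse
inequality holds because $E_F$ does not increase on average when $x$ is
measured on $B$ \cite{BDSW96}. Now apply the map to a maximizer of
\eqref{eq:three}.
\end{proof}

\bigskip

Taking $\delta=\sqrt{\varepsilon(2-\varepsilon)}$, we obtain a strict
improvement of \cite[Corollary~2]{W20} throughout its range, although I make no
claim of optimality in terms of the trace distance $\varepsilon$.

Proposition~\ref{prop:cq} also determines the best constant in the theorem of
Liu \emph{et al.} \cite{LKAT22}, and the first dimension in which classical
conditioning affects it. Define
\begin{equation}
\ell(t):=g'(t)=\ln\frac{(d-1)(1-t)}{t},\qquad v(t):=t(1-t)\,\ell(t)^2.
\end{equation}

\begin{corollary}
\label{cor:lip}The least $L_d$ such that
$|H(B|X)_\rho-H(B|X)_\sigma|\leq L_d\arccos F(\rho,\sigma)$ for all
classical--quantum states with $d_B=d\geq2$ is given by
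\begin{equation}
L_d^2=4\max_{\substack{0\leq t\leq1-1/d\\0\leq w\leq1}}
\left[(1-w)\,v(t)+w(1-w)\left(\ln d-g(t)\right)^2\right].\label{eq:L}
\end{equation}
It equals the optimal constant for trivial $X$ if and only if $d\leq46$.
\end{corollary}

\begin{proof}
As in \cite{SBVTRS21,LKAT22}, regard $\sqrt p$ as a point of the unit sphere,
so that $\arccos F$ is the spherical distance. By Proposition~\ref{prop:cq} and
\eqref{eq:region}, $L_d$ is the Lipschitz constant of $S_d$ on the geodesically
convex region $p_1\leq(d-1)p_0$. (Purified distances of at least
$\sqrt{1-1/d}$ are covered by the pair $(1,0,0)$ and $(1/d,1-1/d,0)$.) The
squared norm of the spherical gradient of $S_d$ is four times the variance of
the conditional log-probability of $Y$ given $X$ under $\tau^p$. With
$t=p_1/(p_0+p_1)$ and $w=p_2$, this variance is the expression $V(t,w)$ in
brackets in \eqref{eq:L}. This proves \eqref{eq:L}.

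Since $v'=\ell\,[(1-2t)\ell-2]$, the maximum $v_*$ of $v$ on $[0,1-1/d]$ occurs
at the unique $t_*\in(0,1/2)$ with $(1-2t_*)\ell(t_*)=2$. Reeb and Wolf
\cite{RW15} proved that $v_*$ is the largest variance of $\ln p(y)$ among
distributions on $d$ letters. By the same gradient formula, the optimal
constant for trivial $X$ is $2\sqrt{v_*}$.

Put $g_*:=g(t_*)$. We claim that $\max V=v_*$ if and only if
$\ln d-g_*\leq\sqrt{v_*}$. If this condition fails, then $V(t_*,w)>v_*$ for
small $w>0$. Conversely, let $m(t):=v(t)+(g(t)-g_*)^2$. Using
$g=t\ell-\ln(1-t)$, we find that
\begin{equation}
m'(t)=\ell(t)\ln\frac{t_*(1-t_*)}{t(1-t)}.
\end{equation}
So on $[0,1-1/d]$, the function $m$ is largest at $t_*$ or at $1-1/d$, where
its values are $v_*$ and $(\ln d-g_*)^2$. A variance is at most the second
moment about $g_*$, so that $V(t,w)\leq(1-w)m(t)+w(\ln d-g_*)^2$. The claim
follows.

In terms of $k:=\ell(t_*)/2>1$, we have
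\begin{equation}
d=1+e^{2k}\frac{k-1}{k+1},\qquad v_*=k^2-1,\qquad\ln d-g_*=1+\ln f_1(k),
\label{eq:k}
\end{equation}
where $f_1(k):=\cosh k-(\sinh k)/k$. The condition thus reads $f_1\leq f_2$,
where $f_2(k):=\exp(\sqrt{k^2-1}-1)$. Now $f_1(1)=f_2(1)$, and for $k>1$,
\begin{equation}
\frac{f_1''}{f_1}-\frac{f_2''}{f_2}
=\frac2{k^2}-\frac1{k^2-1}+\frac1{(k^2-1)^{3/2}}>0,
\end{equation}
as one sees by considering $k^2\leq2$ and $k^2\geq2$ separately. Hence
$f_1'f_2-f_1f_2'$ is increasing, so that $f_1/f_2$ cannot decrease once it has
begun to increase. The condition therefore holds exactly on an interval with
left endpoint $k=1$. At $k=2.358$ and $k=2.364$, the values of $\ln(f_1/f_2)$
are $-0.0005$ and $+0.0004$ to four decimal places. The increasing function
$d(k)$ in \eqref{eq:k} takes the values $46.18$ and $46.85$ there, to two
decimal places. So the condition holds for $d\leq46$ and fails for $d\geq47$.
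\end{proof}

\bigskip

Quantum side information has no such threshold. It also admits no saturating
pair, in contrast with the optimal bounds in trace distance:

\begin{proposition}
\label{prop:none}For every $d\geq2$ and $0<\delta<\sqrt{1-1/d}$, no pair of
finite-dimensional states attains $\omega_d^{(2)}(\delta)$. Consequently,
$\omega_d^{(2)}(\delta)>\omega_d^{(1)}(\delta)$.
\end{proposition}

\begin{proof}
Suppose that $(\rho,\sigma)$ attains it. Choose coherent purifications $\phi$
of $\rho$ and $\psi$ of $\sigma$ with inner product $F(\rho,\sigma)$. By
\eqref{eq:dual} and data processing, the pair
$(\hat\psi_{ZC},\hat\phi_{ZC})$, in this order, attains it as well. Applying
\eqref{eq:ranks} to both pairs gives
\begin{equation}
\rk\sigma_{YE}=d\,\rk\rho_E,\qquad\rk\hat\phi_{ZC}=d\,\rk\hat\psi_C.
\end{equation}
By \eqref{eq:dual}, the second equation says that $\rk\rho_E=\rk\sigma_{YE}$,
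which contradicts the first. The strict inequality follows because
$\omega_d^{(1)}(\delta)$ is attained, by a pair that is also feasible for
$j=2$.
\end{proof}

\bigskip

The constructions behind dense coding carry these conclusions over to fully
quantum states:

\begin{corollary}
Let $d_A\geq2$ and $0<\delta<\sqrt{1-1/d_A^2}$. The supremum of
$|H(A|B)_\rho-H(A|B)_\sigma|$, over all finite-dimensional $B$ and all states
with $P(\rho_{AB},\sigma_{AB})\leq\delta$, equals
$\omega^{(2)}_{d_A^2}(\delta)$ and is not attained. For fixed $\delta$ and as
$d_A\to\infty$, it equals
\begin{equation}
2\delta\ln d_A+2\kappa(\delta)+o(1).
\end{equation}
\end{corollary}

\begin{proof}
Let $\{W_y\}_y$ be the $d_A^2$ Weyl unitaries on $A$, and let
$\{\Phi^y_{AA'}\}_y$ be the projections onto a basis of maximally entangled
states. Consider the maps
\begin{align}
\rho_{AB}&\mapsto\frac1{d_A^2}\sum_y|y\rangle\langle y|_Y\otimes
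W_y\rho_{AB}W_y^\dagger,\\
\sum_y|y\rangle\langle y|_Y\otimes\rho_E^y&\mapsto
\sum_y\Phi^y_{AA'}\otimes\rho_E^y.
\end{align}
Both preserve fidelity. The image of the first has
$H(Y|AB)=H(A|B)_\rho+\ln d_A$, and the image of the second has
$H(A|A'E)=H(Y|E)_\rho-\ln d_A$. The two problems therefore have the same
achievable values of fidelity and entropy difference, and the claims follow
from Propositions~\ref{prop:main} and~\ref{prop:none}.
\end{proof}

\bigskip

I close with two questions that this note leaves open. The first is the exact
value of $\omega_d^{(2)}(\delta)$ at finite $d$, even for $d=2$. By
Proposition~\ref{prop:none} and compactness, an optimization with a fixed
dimension of $E$ always falls short of it, and the proof of
Proposition~\ref{prop:main} suggests embezzling states as the place to look.
The second is whether
\begin{equation}
\omega_d^{(1)}(\delta)\overset{?}{=}\omega_d^{(0)}(\delta)
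\end{equation}
for all $\delta$ when $d\leq46$. Corollary~\ref{cor:lip} establishes only that
the Lipschitz constants agree in these dimensions.

\end{document}
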